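# A Quasi-Polynomial Equivalence Between Bicriteria Linear Programs and Boolean Circuits as Descriptions of the Efficient Outcome Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to a quasi-polynomial change in size, which curves are efficient outcome sets of bicriteria linear programs of a given size. Suppose that a Boolean circuit of size $s$ lists, in order, the rational vertices of a concave, strictly decreasing polygonal curve. Then the curve is exactly the efficient outcome set of a bicriteria linear program of size $s^{O(\log s)}$, even if it has exponentially many vertices. Conversely, a program of size $L$ yields such a circuit of size $L^{O(1)}$. We also consider a fixed compact convex program with linear criteria whose optimal weighted sums can be evaluated to $k$ bits in polynomial time. It is approximated in outcome space, within $2^{-k}$, by linear programs of size $k^{O(\log k)}$, provided that it has two criteria or that its outcome set has a $C^2$ boundary of positive curvature. Some such proviso is necessary: a semidefinite program with 36 criteria requires $2^{\Omega(k)}$ linear constraints. The upper bounds assert the existence of the linear programs, not an efficient construction.

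**Key words:** Multiple objective programming, efficient outcome set, extended formulations, nonnegative rank, circuit complexity.

## 1. Introduction

A multiple objective convex program with linear criteria, problem (MLC), has the form

$$\text{VMAX: } Dx,\quad\text{subject to } x\in X,$$

where $D$ has $p\ge2$ rows and $X$ is nonempty and convex. We assume throughout that $X$ is compact. The *outcome set* is $Y=D[X]$. The *efficient outcome set* $Y_E$ consists of the points of $Y$ that are maximal in the componentwise order. When $X$ is given by linear constraints, the problem is a multiple objective linear program.

Dauer [7] and Benson [1] showed that $Y_E$ often has a much simpler facial structure than its pre-image in $X$, because many faces collapse under $D$. This observation is the basis of outcome set algorithms. Yet $Y_E$ can have exponentially many extreme points, even for a linear program with two criteria [16]. It is therefore natural to ask how simple $Y_E$ really is. Which sets can a linear program of moderate size produce? In particular, can a convex program produce efficient outcome sets that no linear program of moderate size can imitate?

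For two criteria, these are questions about polygons as projections of polytopes. Ben-Tal and Nemirovski [2] used reflections to approximate a disc within $2^{-k}$ by $O(k)$ constraints. Related constructions give logarithmic descriptions of regular polygons [9, 13] and of the polygon spanned by consecutive integer points of a parabola [4]. Planar semialgebraic convex sets can be reduced to second-order cones [18]. These results rely on symmetry or on algebraic structure. For arbitrary $N$-gons, Shitov [22] obtained $O(N^{2/3})$ constraints, and $O(\sqrt N)$ suffice for $N$-gons inscribed in a circle [15]. By a counting argument, some $N$-gons with $O(\log N)$-bit coordinates need $\Omega(\sqrt{N/\log N})$ constraints [9].

One restriction is evident. The set $Y_E$ of a small linear program is easy to compute locally, since linear programs are easy to solve. In high dimension, easy optimization does not imply a small linear description, as the matching polytope shows [17]. It was recently proved that easy optimization does give a representation of the optimal value as a *difference* of two linear programs [23]; see also [3]. A difference, however, does not provide a decision set.

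We will show that with two criteria a single linear program suffices. Up to a quasi-polynomial loss, concavity and computability are the only restrictions on $Y_E$ (Theorem 4.1). An approximate version holds for convex programs with two criteria, and for positively curved outcome sets with any fixed number of criteria (Theorem 5.1). On the other hand, the approximate version fails exponentially for a program with 36 criteria (Theorem 5.2). Thus the phenomenon is not a consequence of fixed dimension alone.

Section 2 gives notation. Section 3 develops a method for using a circuit inside a nonnegative matrix factorization. Sections 4 and 5 contain the exact and approximate results, and Section 6 lists open questions. The longer proofs are in the Appendix.

## 2. Notation and Preliminaries

The *size* of a linear program is the binary encoding length of its rational data. Circuits have gates with at most two inputs, and the size of a circuit counts its inputs, gates and outputs. We use the standard fact that polynomial-time computations have circuits of polynomial size. For the complexity of linear programming, see [21].

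A *frontier* is a polygonal curve $\Gamma\subseteq\mathbb R^2$ with finitely many rational vertices that is the graph of a concave, strictly decreasing function on a compact interval. The frontiers are precisely the sets $Y_E$ of rational bicriteria linear programs with compact decision sets.

DEFINITION 2.1. A circuit with $k$ inputs *lists* $\Gamma$ if, as its input runs through $0,1,\dots,2^k-1$, its output runs through all vertices of $\Gamma$ from left to right. Repetitions are allowed, and coordinates are given as quotients of binary integers. Let $\operatorname{cs}(\Gamma)$ be the least size of such a circuit. Let $\operatorname{lp}(\Gamma)$ be the least size of a bicriteria linear program with compact decision set and $Y_E=\Gamma$.

The proofs use a parameter $s\ge2$. A quantity is *polynomial* if it is at most $s^{O(1)}$, and *small* if it is at most $2^{O(\log^2s)}$.

The matrices in the proofs have rows indexed by $a$ and columns indexed by $b$. Their entries are rationals of small encoding length. **All products of these matrices are entrywise**, and a scalar also denotes a constant matrix. We write $M\succeq0$ if

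$$M(a,b)=\sum_{k=1}^r\alpha_k(a)\beta_k(b),$$

where $r$ is small and the $\alpha_k(a),\beta_k(b)$ are nonnegative rationals of small encoding length. We write $M\preceq M'$ if $M'-M\succeq0$. The following rules are immediate.

- **(R1)** The property $\succeq0$ is preserved by products of two matrices and by sums of a small number of matrices. In particular, it may be checked separately on a small number of classes of rows.
- **(R2)** A nonnegative matrix with a small number of distinct rows, or of distinct columns, is $\succeq0$.

These rules will be nested only a bounded number of times, so the implied constants are uniform.

Call $V$ *bounded* if $\pm V\preceq s^{O(1)}$. A 0/1 matrix with a small number of distinct rows is bounded, by (R2). So is a matrix $\alpha(a)\beta(b)$ whose factors have polynomial magnitude. This follows, after scaling, from

$$2(1+\alpha\beta)=(1+\alpha)(1+\beta)+(1-\alpha)(1-\beta).$$

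Similarly, the identity $2(ZZ'+UV)=(Z+U)(Z'+V)+(Z-U)(Z'-V)$ gives a third rule.

- **(R3)** If $\pm U\preceq Z$ and $\pm V\preceq Z'$, then $\pm UV\preceq ZZ'$.

The connection with linear programs is due to Yannakakis [24].

PROPOSITION 2.1. *Consider finitely many points of $\mathbb Q^p$ and finitely many linear inequalities valid for them, each of small encoding length. If the matrix of slacks is $\succeq0$, then some multiple objective linear program of small size, with compact decision set, has an outcome set that contains the points and satisfies the inequalities.*

*Proof.* Let $\sum_k\alpha_k(j)\beta_k(i)$ be the slack of the point $y^j$ in inequality $i$. Introduce variables $y\in\mathbb R^p$ and $z\in\mathbb R^r_+$. For each $i$, require that the slack of $y$ equal $\sum_k\beta_k(i)z_k$. At most $p+r+1$ of these equations are linearly independent, and the others can be discarded. Add bounds on the variables that retain all points $(y^j,\alpha(j))$, and take the coordinates of $y$ as criteria. □

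## 3. Circuits and Nonnegative Factorizations

Consider a computation consisting of polynomially many bits $z_1,\dots,z_m$, divided into consecutive blocks $0,1,\dots,n$. The first bit of each block $i\ge1$ is free and is called the $i$th *address bit*. Every other bit is a fixed Boolean function of at most two earlier bits. Thus block $i$ depends only on the first $i$ address bits, and block 0 is constant.

Suppose that every row $a$ and column $b$ has an address, and hence a string $z(a)$ or $z(b)$. Let $\delta_k$ be the indicator matrix of $z_k(a)\ne z_k(b)$. If block $i$ ends at position $m_i$, put

$$\Delta_i=\sum_{k\le m_i}\delta_k,\qquad B_i=\delta_{m_i+1}.$$

Thus $B_i$, defined for $i<n$, indicates that the $(i+1)$st address bits differ.

The matrix that indicates equality of two strings has exponential rank, so we replace it by a polynomial identity test. Let $\eta=s^{-C_0}$, where the integer constant $C_0$ is chosen last. Take $\ell=\lceil\log_2m\rceil$, a prime $Q$ between $\ell/\eta$ and $2\ell/\eta$, and distinct multilinear monomials $\mu_1,\dots,\mu_m$ in $\ell$ variables. Let $H_k(a,b)$ be the fraction of points $r\in\mathbb F_Q^\ell$ at which

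$$F(r)=\sum_{j\le k}\bigl(z_j(a)-z_j(b)\bigr)\mu_j(r)$$

vanishes, and put $E_i=H_{m_i}$. Notice that $E_0=1$ and that $Q^\ell$ is small.

The first lemma shows that the Schwartz–Zippel estimate [20] holds in the stronger order $\preceq$.

LEMMA 3.1. *We have $0\preceq H_k\preceq1$, and $\delta_jH_k\preceq\eta\delta_j$ whenever $j\le k$.*

*Proof.* For fixed $r$, the indicator of $F(r)=0$ has at most $Q$ distinct rows. The first claim follows from (R1) and (R2).

For $0\le t\le\ell$, regard $F$ as a polynomial in $r_{t+1},\dots,r_\ell$. Let $F_t(r_1,\dots,r_t)$ be the coefficient of the part of $\mu_j$ that involves those variables. Then $F_0=z_j(a)-z_j(b)$ and $F_\ell=F$. Moreover $F_t=G+r_tG'$, where $G,G'$ depend only on $r_1,\dots,r_{t-1}$ and one of them is $F_{t-1}$.

Let $\chi_t$ indicate $F_t=0$. Fix $r_1,\dots,r_{t-1}$ and average $\chi_t-\chi_{t-1}$ over $r_t$. Every entry of the result is at most $1/Q$, since a nonzero affine function has at most one root. The result has at most $Q^2$ distinct rows, since a row is determined by its contributions to $G$ and $G'$. By (R2), it is $\preceq1/Q$.

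Averaging over the other variables and summing over $t$ gives $H_k\preceq1-\delta_j+\eta$. Multiply by $\delta_j$. □

DEFINITION 3.1. A matrix $U$ is *negligible at level $i$* if $\pm U\preceq s^{O(1)}\eta\Delta_i$, where the exponent does not depend on $C_0$.

This property is preserved by sums of polynomially many terms, by raising the level and, by (R3), by multiplication with a bounded matrix.

A rational number of polynomial magnitude and encoding length is *stored* in a block as follows. After a fixed affine rescaling into $[0,1]$, with polynomial scale factor, it is written as $P/P'$ with $2^{t-1}\le P'<2^t$ for a fixed $t$. The $t$ binary digits of each of $P$ and $P'$ are bits of the block.

LEMMA 3.2. *The following matrices are negligible at level $i$.*

(a) *$E_iR$, where $R$ is a 0/1 matrix with a small number of distinct rows, and $R\le\sum_{j\in J}\delta_j$ entrywise for some set $J$ of $O(\log s)$ positions not exceeding $m_i$.*

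(b) *$E_i\cdot(f(a)-f(b))$, where the number $f$ is stored in block $i$.*

(c) *$(1-B_{i-1})E_{i-1}-E_i$, where $i\ge1$.*

*Furthermore, if $(m^2+1)\eta\le1/2$, then*

$$\Delta_i\preceq2m\sum_{j<i}B_jE_j.\tag{1}$$

*Proof.* (a) By (R2), $0\preceq R\preceq\sum_{j\in J}\delta_j$. Multiply by $E_i$ and apply Lemma 3.1.

(b) We may assume that $f=P/P'\in[0,1]$. Then

$$f(a)-f(b)=\frac{P(a)-P(b)-f(b)\,[P'(a)-P'(b)]}{P'(a)}.$$

Expand the two differences in binary, and use $z_k(a)-z_k(b)=(2z_k(a)-1)\delta_k$. The result is a sum of polynomially many terms $\delta_k\alpha(a)\beta(b)$ with $|\alpha|,|\beta|\le1$. Each $E_i\delta_k$ is negligible by Lemma 3.1.

(c) The matrices $H_{k-1}$ and $H_k$ agree wherever $\delta_k=0$, so

$$H_{k-1}-H_k=\delta_kH_{k-1}-\delta_kH_k.\tag{2}$$

For $k\le m_i$, Lemma 3.1 gives $0\preceq\delta_kH_k\preceq\eta\Delta_i$. If $z_k$ is computed from the bits in a set $J$, then $\delta_k\preceq\sum_{j\in J}\delta_j$ by (R2). In that case Lemma 3.1 also gives $0\preceq\delta_kH_{k-1}\preceq\eta\Delta_i$.

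Now sum (2) over block $i$. The only term not covered by these bounds is $B_{i-1}E_{i-1}$, which comes from the address bit. This proves (c).

Summing (2) over blocks $1,\dots,i$ instead gives

$$1-E_i\preceq\sum_{j<i}B_jE_j+m\eta\Delta_i.$$

For $k\le m_i$, we have $\delta_k=\delta_k(1-E_i)+\delta_kE_i\preceq1-E_i+\eta\delta_k$. Summing over $k$ yields

$$\Delta_i\preceq m\sum_{j<i}B_jE_j+(m^2+1)\eta\Delta_i,$$

and (1) follows. □

REMARK 3.1. Hrubeš [11, 12] related formulas and circuits to the nonnegative rank of shifted Hamming distance matrices. Tracing a disagreement back one gate at a time bounds it by disagreements among the inputs, but the coefficient can be exponential in the depth. The point of (1) is that its coefficient is polynomial for every circuit.

We close the section with an identity for slacks. Given a real function $f$ and a vector function $g$ on a subset of $\mathbb R^d$, let

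$$S(a,b)=f(a)-f(b)-\langle g(b),a-b\rangle.\tag{3}$$

Direct expansion gives

$$S(a,b)=S(a,c)+S(c,b)-\langle a-c,\,g(b)-g(c)\rangle.\tag{4}$$

Suppose that each point $x$ has reference points $c_0(x),\dots,c_n(x)$. Letting $a$ and $b$ each use their own reference point in (4), define

$$T_i(a,b)=S(a,c_i(a))+S(c_i(b),b)-\langle a-c_i(a),\,g(b)-g(c_i(b))\rangle.\tag{5}$$

Also put $u_i(x)=g(c_{i+1}(x))-g(c_i(x))$ and $v_i(x)=S(c_{i+1}(x),c_i(x))$.

LEMMA 3.3. *If $c_i(a)=c_i(b)$, then $T_i(a,b)=S(a,b)$. If $c_{i+1}(a)-c_i(a)=c_{i+1}(b)-c_i(b)$, then*

$$T_i(a,b)-T_{i+1}(a,b)=v_i(a)-v_i(b)+\langle a-c_{i+1}(a),\,u_i(a)-u_i(b)\rangle.$$

*Proof.* The first claim is (4). For the second, apply (4) to $S(a,c_i(a))$ with middle point $c_{i+1}(a)$, and to $S(c_{i+1}(b),b)$ with middle point $c_i(b)$. Substitute both in (5). □

## 4. Exact Realization with Two Criteria

THEOREM 4.1. *There is an absolute constant $C$ such that every frontier $\Gamma$ satisfies*

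$$\operatorname{cs}(\Gamma)^{1/C}\le\operatorname{lp}(\Gamma)\le\operatorname{cs}(\Gamma)^{C\log\operatorname{cs}(\Gamma)}.$$

*Proof.* See Appendix.

The idea behind the upper bound is to bisect the curve repeatedly. If a vertex and an edge first separate at a given bisection point, then (4) writes their slack as a sum of three nonnegative products. The tests $E_i$ allow all bisection points of one level to be treated together. They make errors, and (1) is used to absorb these errors exactly into the correct terms.

COROLLARY 4.1. *Consider a class of bicriteria problems in which, for an instance of size $L$, the outcome set is a polygon whose vertices have encoding length polynomial in $L$. Suppose that an outcome maximizing a given positively weighted sum can be found in polynomial time. Then each instance has the same efficient outcome set as a bicriteria linear program of size $L^{O(\log L)}$.*

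*Proof.* The slopes of $Y_E$ have encoding length polynomial in $L$. Take $t$ to be a sufficiently large polynomial in $L$, and consider the weights $((2j+1)2^{-t},1)$ for $0\le j<2^{2t}$. None of them is normal to an edge, because its first component has too large a denominator. Each therefore has a unique optimal outcome, which is a vertex of $Y_E$. For large $t$ every vertex occurs, and the vertices occur from left to right. Hence $\operatorname{cs}(Y_E)\le L^{O(1)}$, and Theorem 4.1 applies. □

The corollary applies, for instance, to any two rational linear criteria over the perfect matching polytope, although that polytope itself has no subexponential extended formulation [17].

EXAMPLE 4.1. For $f:\{0,\dots,2^n-1\}\to\{0,1\}$, let $\Gamma_f$ be the frontier with vertices $(j,\,-4j^2-f(j))$. Then $\operatorname{cs}(\Gamma_f)$ is polynomially related to $n$ plus the circuit size of $f$. If $f$ indicates the primes, then $\Gamma_f$ has $2^n$ vertices and is the efficient outcome set of a linear program of size $n^{O(\log n)}$. If $f$ indicates the codes of satisfiable formulas, then programs of quasi-polynomial size exist if and only if NP has circuits of quasi-polynomial size.

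REMARK 4.1. The theorem gives a reason why the counting bound of [9] is hard to make explicit. Suppose that frontiers with $2^n$ vertices and $n^{O(1)}$-bit coordinates could be printed in time $2^{O(n)}$ and required $2^{\Omega(n)}$ constraints. Their digits would then define a language decidable in time $2^{O(n)}$ that requires circuits of size $2^{\Omega(\sqrt n)}$ for infinitely many input lengths.

## 5. Approximation of Convex Programs

Let $\sigma_Y(\omega)=\max\{\langle\omega,y\rangle\mid y\in Y\}$ and $Y^{\leqslant}=Y-\mathbb R^p_+$, and let $e$ be the vector of ones. A multiple objective linear program with outcome set $Z$ is an *$\varepsilon$-approximation* of problem (MLC) if

$$Y^{\leqslant}-\varepsilon e\subseteq Z^{\leqslant}\subseteq Y^{\leqslant}+\varepsilon e.$$

Equivalently, $|\sigma_Z(\omega)-\sigma_Y(\omega)|\le\varepsilon$ for all $\omega\ge0$ with $\langle e,\omega\rangle=1$.

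THEOREM 5.1. *Let $Y\subseteq[0,1]^p$, and assume that either*

(a) *$p=2$, or*

(b) *$Y$ is a convex body with a $C^2$ boundary of everywhere positive Gaussian curvature.*

*There is a constant $C$, absolute in case* (a) *and depending only on $Y$ in case* (b), *with the following property. Let $s\ge k\ge2$, and suppose that a circuit of size $s$ computes $\sigma_Y(\omega)$ within $2^{-Ck}$ for all rational $\omega$ of encoding length at most $Ck$. Then the problem has a $2^{-k}$-approximation of size at most $s^{C\log s}$.*

*Proof.* For (b), see the Appendix. For (a), let $\varepsilon=2^{-k-1}$. At each multiple $t$ of $\varepsilon$ in $[0,1]$, compute $\sigma_Y(t,1-t)$ within $\varepsilon^3/4$ and add $\varepsilon t^2$. The resulting values have second differences at least $\varepsilon^3$, so their linear interpolant $\psi$ is convex. Since $\sigma_Y(t,1-t)$ is 1-Lipschitz, $\psi$ is within $2\varepsilon$ of it.

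Each piece of $\psi$ has the form $ty_1+(1-t)y_2$ for a rational point $y$. In order, these points are the vertices of a frontier whose optimal weighted sums are given by $\psi$. A circuit of size $s^{O(1)}$ lists them, and Theorem 4.1 applies. □

Without an assumption such as (a) or (b), the conclusion is false.

EXAMPLE 5.1. Let $X$ be the set of positive semidefinite symmetric $8\times8$ matrices of trace one. Let $D$ be a rational linear isomorphism from the symmetric matrices onto $\mathbb R^{36}$ whose components sum to the trace. This problem is completely efficient in the sense of [1]. The value $\sigma_Y(\omega)$ is the largest eigenvalue of an $8\times8$ matrix that depends linearly on $\omega$. It can therefore be computed to $k$ bits in time polynomial in $k$ and the encoding length of $\omega$.

THEOREM 5.2. *Every $\varepsilon$-approximation of the problem in Example 5.1 has $\Omega(\varepsilon^{-1/9})$ inequality constraints as $\varepsilon\to0$.*

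*Proof.* See Appendix.

REMARK 5.1. Adding zero criteria extends the theorem to every $p\ge36$. Earlier lower bounds for linear approximations of semidefinite programs [5] concern matrices of growing order. For fixed order, Fawzi [8] excluded exact second-order cone representations. Our proof uses the spectrum of the spherical Radon transform, which Klartag and Regev [14] applied to communication complexity.

## 6. Conclusions and Open Questions

With two criteria, and up to a quasi-polynomial loss, the outcome set of a linear program has no structure beyond convexity and efficient computability. In the same sense, an efficiently solvable convex decision set can be replaced by a polyhedral one to exponential accuracy. For 36 criteria this replacement is impossible in general.

Three questions remain. First, can the upper bound in Theorem 4.1 be made polynomial? The loss comes from the $Q^\ell$ evaluation points in Lemma 3.1. Second, can the linear program be constructed from the circuit in quasi-polynomial time? Proposition 2.1 selects a basis from exponentially many equations, and we have not shown how to do this efficiently. Third, what is the least $p$ for which Theorem 5.1 fails without a curvature assumption? Our results place it between 3 and 36.

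## 7. Appendix

### Proof of Theorem 4.1

The argument in the proof of Corollary 4.1, applied to a linear program of size $L$, shows directly that $\operatorname{cs}(Y_E)\le L^{O(1)}$. This is the lower bound. For the upper bound, let $s=\operatorname{cs}(\Gamma)$.

*Step 1: Reduction to a slack matrix.* Write $\Gamma$ as the graph of $-f$, and identify vertices with their abscissae. Choose a sufficiently large polynomial $n$ and put $q=2n+1$. After an affine change of the abscissa, undone at the end, the vertices lie in $(0,1/q)$ and are more than $2^{-n}$ apart.

Extend $f$ by two rays to a convex function on $\mathbb R$ for which every vertex is a breakpoint. Let $g$ be its right derivative. Binary search in the list of vertices evaluates $f$ and $g$ exactly at rationals of polynomial length, by circuits of polynomial size.

Define $S$ by (3). For vertices $a,b$, the number $S(a,b)$ is the slack of $(a,-f(a))$ in the inequality

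$$y_2\le-f(b)-g(b)(y_1-b).$$

It suffices to prove that $S\succeq0$. Indeed, after adding the two bounds on $y_1$, Proposition 2.1 gives an outcome set that contains $\Gamma$ and lies on or below it, over the same interval. Its efficient set is $\Gamma$.

We next use shifted grids, as in Chan [6]. Put $w_i=2^{-i}$, and consider the shifts $\theta\in\{0,1/q,\dots,(q-1)/q\}$. Since $q$ is odd, the numbers $2^i\theta$ run through all multiples of $1/q$ modulo one. Hence, for each $a$ and $i$, at most one shift violates

$$\operatorname{dist}(a+\theta,\,w_i\mathbb Z)\ge w_i/(2q).\tag{6}$$

Because $q>n$, each row satisfies (6) for all $1\le i\le n$ with some shift. By (R1), we may fix $\theta$ and keep only the rows for which it works. All columns are kept. Translate so that $\theta=0$. The vertices then lie in $(0,1)$.

*Step 2: The computation.* The *cells of level $i$* are the intervals $(l,l+w_i]\subseteq(0,1]$ with $l\in w_i\mathbb Z$. The address of a vertex records which half contains it at each bisection. Its reference point $c_i$ is the midpoint of its cell of level $i$.

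If a cell contains a vertex, let $h$ be the power of two with

$$h\le g(l+w_i)-g(l)<2h.$$

The *label* of the cell is the pair $(h,\ \lfloor g(l)/h\rfloor\bmod8)$. Other cells receive a dummy label. There are polynomially many possible values of $h$, so a label takes $O(\log s)$ bits. For $x,x'$ in the closure of the cell,

$$|g(x)-g(x')|\le2h,\qquad0\le S(x,x')\le2w_ih.\tag{7}$$

Let block $i$ compute the following data for the cell of level $i$:

- its label and, if $i<n$, the labels of both halves;
- if $i<n$, the stored numbers $u_i/h$ and $v_i/(w_ih)$ for both halves;
- the residue $\lfloor g(c_i)/h'\rfloor\bmod8$ for every possible value $h'$ of the parameter $h$;
- if $i=n$, the stored numbers $(x-c_n)/w_n$ and $S(x,c_n)/(w_nh)$, where $x$ is the unique vertex in the cell.

This takes polynomially many bits, independently of $\eta$.

Let $\Lambda_i$ indicate that the cells of level $i$ containing $a$ and $b$ have equal labels. Put $N_i=w_ih\Lambda_i$, where $h$ is the common parameter. By (R2), $N_i\succeq0$. By (5) and (7), each of $\Lambda_iT_i$ and $\Lambda_iT_{i+1}$ is $N_i$ times a bounded matrix.

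*Step 3: Main terms and errors.* Where $B_i=1$, one of $a,b$ lies in the left half of its cell and the other lies in the right half of its cell. Since $g$ is nondecreasing,

$$B_iT_i=B_i\Bigl[S(a,c_i(a))+S(c_i(b),b)+|a-c_i(a)|\,|g(b)-g(c_i(b))|\Bigr]\succeq0.\tag{8}$$

Define $M_i=E_i\Lambda_iB_iT_i\succeq0$ and $M=\sum_{i<n}M_i$. We claim that

$$S=M+\sum_{i=0}^nN_iU_i,\qquad U_i\text{ negligible at level }i.\tag{9}$$

We have $S=E_0\Lambda_0T_0$. For $i<n$,

$$\begin{aligned}E_i\Lambda_iT_i-E_{i+1}\Lambda_{i+1}T_{i+1}=M_i&+\Lambda_iE_i(1-B_i)(T_i-T_{i+1})\\&+E_i(1-B_i)(1-\Lambda_{i+1})\,\Lambda_iT_{i+1}\\&-E_i(1-B_i)(1-\Lambda_i)\,\Lambda_{i+1}T_{i+1}\\&+[(1-B_i)E_i-E_{i+1}]\,\Lambda_{i+1}T_{i+1}.\end{aligned}$$

Each of the four terms after $M_i$ has the form required in (9).

1. Split the first term according to the common value of the next address bit. Lemma 3.3 expresses $(T_i-T_{i+1})/(w_ih)$ through differences of numbers stored in block $i$, with bounded coefficients. Lemma 3.2(b) applies at level $i$.
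2. The second term is supported where the labels of corresponding halves differ. These labels are in block $i$, so Lemma 3.2(a) applies at level $i$.
3. The third term is $N_{i+1}$ times a matrix negligible at level $i$, again by Lemma 3.2(a).
4. The fourth term is covered by Lemma 3.2(c) at level $i+1$.

It remains to treat $E_n\Lambda_nT_n$. Since $T_n(b,b)=0$, we have $T_n(a,b)=T_n(a,b)-T_n(b,b)$. Where $\Lambda_n=1$, this is $w_nh$ times a combination, with bounded coefficients, of differences of the two numbers stored in block $n$. Lemma 3.2(b) applies once more. Summing over $i$ proves (9).

*Step 4: The main terms dominate.* We claim that, for $j<i$,

$$N_iB_jE_j\preceq2qM_j+N_iU,\qquad U\text{ negligible at level }j.\tag{10}$$

Let a vertex $x$ have the cell $(l,l+w_i]$ of level $i$, with parameter $h$, and put $c=c_j(x)$. Call $x$ *far* if $|g(l)-g(c)|\ge3h$, and *near* otherwise. If $x$ is far, then (7) gives $|g(t)-g(c)|\ge h$ throughout this cell.

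The point $c$ is a multiple of $w_i$. By (6), for every row $a$, the segment from $a$ to $c$ meets the cell of $a$ in an interval of length at least $w_i/(2q)$. Moreover, $S(a,c)$ is the integral of $|g(t)-g(c)|$ over that segment. Hence:

- every row satisfies $|a-c_j(a)|\ge w_i/(2q)$;
- a far row satisfies $S(a,c_j(a))\ge w_ih/(2q)$;
- a far column satisfies $|g(b)-g(c_j(b))|\ge h$.

Let $R$ indicate that $\Lambda_i\Lambda_jB_j=1$ and that at least one of $a,b$ is far. Split its support into polynomially many rectangles by fixing the labels at both levels, the $(j+1)$st address bits, and whether each of $a,b$ is far.

On each rectangle, $T_j-w_ih/(2q)$ is a sum of at most four nonnegative products. For a far row this is immediate from (8). For a far column, use in addition

$$\alpha\beta-\alpha_0\beta_0=(\alpha-\alpha_0)\beta+\alpha_0(\beta-\beta_0)$$

with $\alpha_0=w_i/(2q)$ and $\beta_0=h$. Thus $N_iR\preceq2qRB_jT_j$. Since $R\preceq\Lambda_j$ by (R2), multiplying by $E_j$ gives

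$$N_iRE_j\preceq2qM_j.$$

Now consider the 0/1 matrix $R'=\Lambda_iB_j-R$. On its support, either the labels of level $j$ differ or both vertices are near. For a near vertex, the integer

$$\tau(x)=\lfloor g(l)/h\rfloor-\lfloor g(c)/h\rfloor$$

lies in $[-3,3]$. If $x>c$, then $l\ge c$ and $\tau(x)\ge0$. If $x\le c$, then $g(c)\ge g(l+w_i)\ge g(l)+h$ and $\tau(x)\le-1$.

When both vertices are near and $B_j=1$, it follows that $\tau(a)\not\equiv\tau(b)\pmod8$. Their labels of level $i$ agree, so their residues $\lfloor g(c_j)/h\rfloor\bmod8$ differ. These residues are in block $j$.

Thus, after splitting $R'$ according to $h$, Lemma 3.2(a) applies, with $J$ consisting of the label bits and three residue bits of block $j$. So $U=R'E_j$ is negligible at level $j$. Since $N_iB_j=N_i(R+R')$, this proves (10).

*Step 5: Absorption.* Multiply (1) by $N_i$ and use (10). We obtain

$$N_i\Delta_i\preceq4mqM+s^{O(1)}\eta N_i\Delta_i.$$

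For large $C_0$, the last coefficient is at most $1/2$, so $N_i\Delta_i\preceq8mqM$. By (9),

$$S\succeq M-s^{O(1)}\eta\sum_iN_i\Delta_i\succeq\bigl(1-s^{O(1)}\eta\bigr)M.$$

The displayed exponents do not depend on $C_0$. A sufficiently large absolute constant $C_0$ therefore gives $S\succeq0$. □

### Proof of Theorem 5.1(b)

Constants may now depend on $Y$. Let $d=p-1$ and $\omega(t)=(t_1,\dots,t_d,1-\sum_j t_j)$. The function $\varphi(t)=\sigma_Y(\omega(t))$ is $C^2$ with positive definite Hessian on $\mathbb R^d$ [19, Section 2.5].

Consider the grid of mesh $2^{-\nu}$ in $[-1,2]^d$, where $\nu=k+O(1)$. Use the circuit and difference quotients to compute approximations $f$ of $\varphi$ and $g$ of $\nabla\varphi$ at the grid points. Make the errors a sufficiently small constant multiple of $4^{-\nu}$. Then, for grid points $a,b$, the function (3) satisfies

$$S(a,b)=\Theta(\|a-b\|^2),\qquad\|g(a)-g(b)\|=O(\|a-b\|).\tag{11}$$

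Take the grid points of $[0,1]^d$ as rows and columns. Define $y^b\in\mathbb Q^p$ by requiring $\langle\omega(t),y^b\rangle=f(b)+\langle g(b),t-b\rangle$ for all $t$. Then $S(a,b)$ is the slack of $y^b$ in the inequality $\langle\omega(a),y\rangle\le f(a)$.

Let a compact set $Z$ contain these points and satisfy these inequalities. By convexity of $\sigma_Z$, we have $|\sigma_Z(\omega(t))-\varphi(t)|=O(2^{-\nu})$ on $[0,1]^d$. By Proposition 2.1, it again suffices to show that $S\succeq0$.

Let $n=d(\nu+1)$ and $q=2n+1$. Starting from $[-\theta,2-\theta)^d$, bisect the coordinates in cyclic order. After $n$ levels, each cell contains one grid point. Let $w_i$ be the longest side of a cell of level $i$, and let the reference point $c_i$ be its lowest corner.

For $\theta$ we use the multiples of $1/q$ in $[0,1)$, rounded down to the grid. Before rounding, the argument for (6) gives each row a shift that keeps it at distance at least $w_i/(4q)$ from the bisecting hyperplane of its cell, at every level $i<n$. Rounding costs at most $2^{-\nu}$, and distinct grid points are at least $2^{-\nu}$ apart. By (R1), we may therefore assume that

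$$\|a-x\|\ge w_i/(8q)\tag{12}$$

for every row $a$ and every grid point $x$ in the other half of its cell of level $i$.

Let $i'=\min(n,i+K)$, where $1\le K=O(\log s)$ is fixed below. The *sample points* of a cell of level $i$ are the lowest corners of its subcells of level $i'$. Let block $i$ store $S(c_i,x)/w_i^2$ and $(g(x)-g(c_i))/w_i$ for every sample point $x$. Let it also store $u_i/w_i$ and $v_i/w_i^2$ for both halves.

Here $T_0=S$ and $T_n=0$, and $T_i/w_i^2$ is bounded by (11). The telescoping identity of Step 3 above, with every $\Lambda_i$ replaced by 1, gives

$$S=\sum_{i<n}E_iB_iT_i+\sum_{i\le n}w_i^2U_i,\qquad U_i\text{ negligible at level }i.\tag{13}$$

Fix $i<n$. Put $b^*=c_{i'}(b)$, and let $\tilde b=c_i(a)+b^*-c_i(b)$ be the corresponding sample point in the cell of $a$. By Lemma 3.3,

$$T_i(a,b)=S(a,\tilde b)+[T_i(a,b^*)-T_i(a,\tilde b)]+[T_i(a,b)-T_i(a,b^*)].$$

We estimate the three summands in turn.

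1. By (11) and (12), $S(a,\tilde b)\ge2\gamma w_i^2$ where $B_i=1$, for a rational $\gamma=\Omega(q^{-2})$. The matrix $B_i(S(a,\tilde b)-2\gamma w_i^2)$ depends on $b$ only through the position $b^*-c_i(b)$. It has polynomially many distinct columns, so it is $\succeq0$.
2. For each such position, the second summand is $w_i^2$ times a combination of differences of stored numbers, with bounded coefficients. By Lemma 3.2(b), its product with $E_iB_i$ is $w_i^2$ times a matrix negligible at level $i$.
3. By (4) and (11), the third summand is a sum of $d+1$ products $\alpha(a)\beta(b)$, each uniformly $O(2^{-K/d}w_i^2)$. Choose $K$ so that this summand is $\succeq-\gamma w_i^2$.

Put $M=\sum_{i<n}w_i^2B_iE_i\succeq0$. These estimates and (13) give

$$S\succeq\gamma M-s^{O(1)}\eta\sum_iw_i^2\Delta_i.$$

Since $w_i\le w_j$ for $j<i$, inequality (1) gives $w_i^2\Delta_i\preceq2mM$. Hence $S\succeq(\gamma-s^{O(1)}\eta)M\succeq0$ for large $C_0$. □

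### Proof of Theorem 5.2

Let an $\varepsilon$-approximation have $m$ inequality constraints and outcome set $Z$. For a unit vector $\zeta\in\mathbb R^8$, define $\omega(\zeta)\in\mathbb R^{36}$ by

$$\langle\omega(\zeta),DW\rangle=K\operatorname{tr}W-\zeta^TW\zeta\quad\text{for all symmetric }W.$$

For a large constant $K$, all these weight vectors are positive. The polyhedron $Z^{\leqslant}+\varepsilon e$ contains $Y$ and lies in $Y^{\leqslant}+2\varepsilon e$. On it, each affine function $K+\varepsilon'-\langle\omega(\zeta),y\rangle$ is therefore nonnegative, for a common $\varepsilon'=O(\varepsilon)$.

This polyhedron is an affine image of one with $m+36$ inequalities. Apply Farkas' lemma there, and evaluate at a pre-image of $D(\xi\xi^T)$. We obtain

$$\langle\xi,\zeta\rangle^2+\varepsilon'=\sum_{i=1}^r\alpha_i(\xi)\beta_i(\zeta),\qquad r\le m+37,$$

for all unit vectors $\xi,\zeta$. The factors are nonnegative, and they can be chosen semialgebraic, hence Borel measurable. We may assume that $\varepsilon'\le1$. After discarding zero terms and rescaling, $\alpha_i\le1$ and $\beta_i\le2$.

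Let $v_i(\xi')$ be the mean of $\beta_i$ over the unit vectors orthogonal to $\xi'$. Then

$$\sum_i\alpha_i(\xi)v_i(\xi')=\tfrac17\bigl(1-\langle\xi,\xi'\rangle^2\bigr)+\varepsilon'.\tag{14}$$

This averaging operator, the spherical Radon transform, annihilates the spherical harmonics of odd degree. On the unit sphere of $\mathbb R^8$, it multiplies those of even degree $j$ by $\pm15/[(j+1)(j+3)(j+5)]$ [10, Section 3.4]. Thus the $v_i$ have uniformly bounded norms in the Sobolev space $H^3$ of the sphere.

The mean square of the third derivative along a random great circle is at most a constant times the squared $H^3$ norm. Hence there is a great circle on which the $v_i$ agree almost everywhere with nonnegative $C^2$ functions of the arc length satisfying $\sum_i\int|v_i'''|^2\le C_1r$, for a constant $C_1\ge1$. For these functions,

$$|v_i''(t)-v_i''(t')|\le(C_1r|t-t'|)^{1/2}.\tag{15}$$

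By continuity in $t'$, equation (14) gives

$$\sum_i\alpha_i(t)v_i(t')=\tfrac17\sin^2(t-t')+\varepsilon'$$

for all $t,t'$. Evaluating this identity and its second derivative in $t'$ at $t'=t$ yields

$$\sum_i\alpha_i(t)v_i(t)=\varepsilon',\qquad\sum_i\alpha_i(t)v_i''(t)=\tfrac27.$$

Put $\kappa=2/(7r)$. For each $t$, choose an index $i$ with $\alpha_i(t)v_i''(t)\ge\kappa$. This index satisfies

$$v_i''(t)\ge\kappa,\qquad v_i(t)\le\varepsilon'v_i''(t)/\kappa.$$

Take $r+1$ equally spaced points spanning an interval of length $\rho=\kappa^2/(4C_1r)$. Two of them receive the same index $i$, and they are at least $\rho/r$ apart. Let $\mu\ge\kappa$ be the larger of the values of $v_i''$ at these two points. By (15), $v_i''\ge\mu-\kappa/2\ge\mu/2$ between them. At their midpoint, therefore,

$$0\le v_i\le\frac{\mu\varepsilon'}{\kappa}-\frac{\mu\rho^2}{16r^2}.$$

Thus $\varepsilon'\ge\kappa\rho^2/(16r^2)=\Omega(r^{-9})$, and so $m=\Omega(\varepsilon^{-1/9})$. □
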